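# Policy Optimization in Robust Constrained MDPs with Quasi-Polynomial Complexity at Every Discount Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy designed on a simulator must often remain safe over a very long period in a slightly different real environment. We study this requirement as a robust constrained Markov decision problem (RCMDP) whose discount factor $\gamma$ is close to one. Existing guarantees are polynomial in the horizon $H=1/(1-\gamma)$, which can be exponential in the input length $L$. For any fixed number of constraints, we give a deterministic algorithm that runs in time $2^{O(\log^2(L/\epsilon))}$, with $\gamma$ written in binary. Its policy violates each normalized constraint by at most $\epsilon$ and costs at most $\epsilon$ more than the best feasible stationary policy. The result holds for every $s$-rectangular uncertainty set with an efficient one-step evaluator, without assumptions on mixing, coverage or the radius.

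The main step is a rounding scheme for constraint budgets whose error does not accumulate over time. It also shows that, with $K$ constraints, $O_K((\epsilon\delta)^{-K})$ memory states suffice to compete with every history-dependent policy that tolerates relative errors $\delta$ in its probabilities. This number is independent of the horizon and of the numbers of states and actions. For one constraint, its dependence on $\delta$ is optimal.

## 1 Introduction

Constrained MDPs (CMDPs) express safety as bounds on expected costs. These bounds can fail when the deployed system differs from the model used for planning. The robust version imposes them against a set of transition models:

$$
\textbf{RCMDP objective:}\qquad \min_\pi J_0^\pi\quad\text{s.t.}\quad J_k^\pi\le b_k,\qquad k=1,\dots,K. \tag{1}
$$

Here $J_k^\pi$ is the worst-case expectation of $(1-\gamma)\sum_{t\ge0}\gamma^tc_k(s_t,a_t)$. Each cost has its own worst-case model, so (1) does not reduce to a robust MDP with a weighted cost.

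Ganguly, Panaganti, Ghosh and Wierman [1] proposed a natural policy gradient method, RNPG, for (1). One of their aims was to reduce computation when $\gamma$ is large. Their iteration bound is nevertheless polynomial in $H$, and it needs two assumptions whose removal they leave open. One asks for a policy that is optimal from all states simultaneously. The other implies $\gamma P\le P_0$ for every admissible model $P$, where $P_0$ is the nominal model. This confines every row of $P$ to total variation distance $1-\gamma$ from $P_0$, so the permitted uncertainty disappears as the horizon grows.

Long horizons matter for safety. To bound the probability of ever entering a failure state, one takes $H$ larger than the absorption time, which can be exponential in the number of states. This leads to the following question.

> *Can RCMDPs be solved globally, for general rectangular uncertainty, without a polynomial dependence on the horizon?*

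| Method | Scope | Complexity for fixed $K$ |
|---|---|---|
| RNPG [1] | Two structural assumptions | Polynomial in $H$ |
| RCVI [4] | Benchmark must be safe on every trajectory | Polynomial in $H$ |
| Turn-based game solver [10] | No constraints, finitely many listed moves | Quasi-polynomial in $L$ |
| **This paper** | Constraints, general $s$-rectangular sets | Quasi-polynomial in $L/\epsilon$ |

**Our Contributions**

- We solve (1) in quasi-polynomial time at every discount factor (Theorem 4.1). The benchmark is the best stationary policy, as in [1], or more generally the best policy with a prescribed number of memory states. For fixed $K$, competing with stationary policies takes $O(\log(S/\epsilon))$ bits of memory, where $S$ is the number of states.
- We reduce the RCMDP to one monotone contraction whose dimension does not depend on $\gamma$ (Proposition 1). The resulting policy competes with all history-dependent policies, provided these are evaluated with relative errors $\delta$ in their probabilities (Theorem 4.2).
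- We show that one constraint already requires $\Omega(1/\delta)$ memory states (Theorem 5.1). The same example shows that no horizon-independent bound holds at $\delta=0$.

### 1.1 Related Works

**CMDP:** With a single model, the problem is a linear program in the occupancy measure [5]. Its running time is polynomial in $\log H$. We seek a robust counterpart of this guarantee.

**Robust MDP:** Rectangular uncertainty permits dynamic programming [6, 7], and strongly polynomial bounds are known for some sets at a fixed discount [8]. With $\gamma$ in binary, the problem is at least as hard as parity games [9]. Quasi-polynomial time for finite turn-based stochastic games was recently obtained by OpenAI [10]. The weighted two-pass recursion in our fixed-point solver should be credited to that line of work, with Parys's algorithm [11] as a precursor. We claim no novelty for it. We prove it in full because we need it for an operator that can only be evaluated approximately.

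**RCMDP:** Kitamura et al. [2] introduced an epigraph method. The gradient dominance claim behind it was refuted in [3], which also proves NP-hardness for stationary policies with many constraints. Ganguly and Ghosh [4] show that memory can help, and they track the cost already incurred.

Using promised future values as memory is classical [12]. It has been applied to risk constraints [13], multi-objective games [14] and subprocess constraints [15]. The usual discretization analysis adds an error at every step. Closest to our analysis is Ziliotto [16], who obtains a horizon-uniform discretization of beliefs in absorbing games by controlling their $L^1$ variation. We round budgets, allow arbitrary transitions and unobserved moves of the adversary, and obtain an explicit bound independent of $S$.

## 2 Problem Formulation

**RCMDP:** The state and action spaces $\mathcal S,\mathcal A$ have finite sizes $S,A$. The initial state is $s_0$, and $\gamma\in(0,1)$. There are $d=K+1$ costs $c_0,\dots,c_K:\mathcal S\times\mathcal A\to[0,1]$.

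For each cost $k$ and state $s$, we are given a nonempty compact set $\mathbb P_{k,s}\subseteq\Delta(\mathcal S)^{\mathcal A}$. The model of [1] is the case where this set does not depend on $k$ and is a product over actions of divergence balls.

**Policies:** A policy $\pi$ has a countable memory set, a law for the initial memory $m_0$, an action law $y(a\mid s,m)$ and an update law $\kappa(m'\mid s,m,a,s')$. Stationary randomized policies have one memory state. A history-dependent policy uses the history as its memory. At $(s,m)$, a model $P$ induces the law

$$
\mu_P(a,s',m')=y(a\mid s,m)\,P(s'\mid a)\,\kappa(m'\mid s,m,a,s').
$$

For $\delta\in[0,1)$, let $V_k^{\pi,\delta}$ be the unique bounded solution of

$$
V(s,m)=\sup_{P\in\mathbb P_{k,s}}\ \sup_{\mu:\,|\mu-\mu_P|\le\delta\mu_P}\ \mathbb E_\mu\big[(1-\gamma)c_k(s,a)+\gamma V(s',m')\big]. \tag{2}
$$

Here $\mu$ is a probability law and the inequality is entrywise. The solution takes values in $[0,1]$. Put $J_k^{\pi,\delta}=\mathbb E\,V_k^{\pi,\delta}(s_0,m_0)$ and $J_k^\pi=J_k^{\pi,0}$.

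Thus $J_k^\pi$ is the cost against an adaptive adversary who sees the memory. It bounds the cost under every fixed admissible model. For stationary policies, rectangularity makes it equal to the worst cost over fixed models [7], which is the criterion of [1] multiplied by $1-\gamma$. When $\delta>0$, the adversary may also change each probability by a relative amount $\delta$, including those in the policy's own randomization.

**Learning Metric:** Let $\pi^*$ be a feasible benchmark. We want a policy $\hat\pi$ such that

$$
J_0^{\hat\pi}-J_0^{\pi^*}\le\epsilon\qquad\text{and}\qquad J_k^{\hat\pi}-b_k\le\epsilon\quad(k\ge1). \tag{3}
$$

We count total running time as well as iterations. The input is rational and has binary length $L$, so $S$, $A$, $d$ and $\log H$ are all $O(L)$.

**Difficulty with the vanilla budget method:** A natural policy remembers a remaining budget for each cost. Rounding the budgets up to a grid of mesh $h$ can lose $h$ at every step. This forces $h$ to be of order $\epsilon/H$, so the augmented problem is too large even to write down.

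## 3 Budget Rounding Approach for RCMDPs

We first construct a small fixed-point problem and then describe how to solve it.

### 3.1 Our Proposed Approach

Let $1/h$ be a positive integer. The memory set is

$$
Z=\Big\{z\in\{0,h,\dots,1-h,\infty\}^d:\ \min_kz_k=0\Big\},\qquad M=|Z|\le d\,(1/h+1)^K .
$$

A function $W:\mathcal S\times Z\to\mathbb R$ assigns the budgets

$$
\beta_k^W(s,z)=\begin{cases}z_k+W(s,z),&z_k<\infty,\\ 1,&z_k=\infty.\end{cases}
$$

A *decision* consists of an action law $y(a)$ and an update law $\kappa(z'\mid a,s')$. Define

$$
B_k^{y,\kappa}W(s)=\max_{P\in\mathbb P_{k,s}}\sum_{a,s',z'}y(a)P(s'\mid a)\kappa(z'\mid a,s')\big[(1-\gamma)c_k(s,a)+\gamma\beta_k^W(s',z')\big],
$$

$$
(FW)(s,z)=\min_{y,\kappa}\ \max_{k:\,z_k<\infty}\big\{B_k^{y,\kappa}W(s)-z_k\big\}. \tag{4}
$$

For $t\ge0$, the definitions give

$$
W\le W'+t\mathbf 1\quad\Longrightarrow\quad FW\le FW'+\gamma t\mathbf 1. \tag{5}
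$$

The same implication holds for each $B_k^{y,\kappa}$. Hence $F$ is a monotone contraction with a unique fixed point $W^*$. Since $\|F0\|_\infty\le1$, we have $\|W^*\|_\infty\le H$.

**Intuition:** The memory stores the differences between budgets, and $W$ supplies their common level. The symbol $\infty$ marks a budget of $1$, which every policy meets. With randomized rounding, the loss at a step is proportional to how far the budget moves. A policy that tolerates relative errors has slack proportional to the same movement. That slack pays for the rounding at every step.

**Proposition 1.** *Let $\theta>0$, $\delta\in(0,1)$ and $h\le\theta\delta/6$. For every policy $\pi$ and every pair $(s,m)$, there is $z\in Z$ such that*

$$
\beta_k^{W^*}(s,z)\le V_k^{\pi,\delta}(s,m)+\theta\ln d+\delta/3+h\qquad\text{for all }k.
$$

The proof is in Appendix A. The error does not involve $\gamma$, $S$, $A$ or the uncertainty sets.

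### 3.2 Policy Optimization Algorithm

**Robust Evaluator:** We assume that, for rational $f$, the number

$$
\sigma_{k,s}(f)=\max_{P\in\mathbb P_{k,s}}\sum_{a,s'}P(s'\mid a)f(a,s')
$$

can be computed to accuracy $\tau$ in time polynomial in $L$, the bit length of $f$, and $\log(1/\tau)$. This is the operation used by ordinary robust value iteration. For polytopes and for KL, $\chi^2$, total variation and Wasserstein balls, it is an explicit convex program.

**Policy Update:** Substitute $x(a,s',z')=y(a)\kappa(z'\mid a,s')$. The decisions then form the polytope

$$
y\in\Delta(\mathcal A),\qquad x\ge0,\qquad \textstyle\sum_{z'}x(a,s',z')=y(a).
$$

With $f(a,s')=\sum_{z'}x(a,s',z')\beta_k^W(s',z')$, we have

$$
B_k^{y,\kappa}W(s)=(1-\gamma)\textstyle\sum_ay(a)c_k(s,a)+\gamma\,\sigma_{k,s}(f).
$$

So (4) minimizes a Lipschitz convex function over an explicit polytope. The ellipsoid method finds its value and a near-optimal decision in time polynomial in the input size and the number of accuracy bits [17, Section 4.3]. One *iteration* means one approximate evaluation of $F$ at all $n=SM$ coordinates.

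> **Algorithm 1: Robust Budget Iteration (RBI)**
>
> **Input:** $\epsilon\in(0,1]$ and $\delta\in(0,\epsilon/10]$.
>
> 1. Set $\theta=\epsilon/(8\lceil\log_2 2d\rceil)$, $h=1/\lceil6/(\theta\delta)\rceil$ and $\nu=(1-\gamma)\epsilon/12$.
> 2. Compute $W$ with $\|W-W^*\|_\infty\le\nu$ using Lemma 4.3.
> 3. At each $(s,z)$, store a decision that is $\nu$-optimal in (4) for $W$. Set $\overline W=W+\epsilon/4$.
> 4. By linear programming, find a law $\rho$ on $Z$ that minimizes $\mathbb E_\rho\beta_0^{\overline W}(s_0,z)$ subject to $\mathbb E_\rho\beta_k^{\overline W}(s_0,z)\le b_k+\epsilon$ for $k\ge1$.
>
> **Output:** the policy $\hat\pi$ with initial law $\rho$ and the stored decisions, or failure if the linear program is infeasible.

## 4 Theoretical Results

Our main result involves no perturbation of the benchmark.

**Theorem 4.1.** *Let $N\ge1$ and run Algorithm 1 with $\delta=\epsilon/(10SN)$. Its running time is*

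$$
2^{O\left((K+1)^2\log^2(LN/\epsilon)\right)}.
$$

*If some policy with at most $N$ memory states is feasible for (1), the algorithm returns a policy that satisfies (3) for every such feasible policy $\pi^*$.*

Taking $N=1$ gives the stationary benchmark of [1]. The theorem follows from a guarantee against arbitrary policies.

**Theorem 4.2.** *Algorithm 1 uses*

$$
M\le d\left(\frac{50\lceil\log_2 2d\rceil}{\epsilon\delta}\right)^{K}
$$

*memory states and $\big(SM\log(4H/\epsilon)\big)^{O(\log 2SM)}$ iterations. Each iteration takes time polynomial in $L$, $M$ and $\log(1/\epsilon)$.*

*Let $\pi$ be any policy with $J_k^{\pi,\delta}\le b_k+\epsilon/2$ for all $k\ge1$. Then the algorithm succeeds, and*

$$
J_0^{\hat\pi}\le J_0^{\pi,\delta}+\epsilon/2,\qquad J_k^{\hat\pi}\le b_k+\epsilon\quad(k\ge1).
$$

For moderate horizons, Step 2 can use ordinary value iteration. It then takes $O(H\log(4H/\epsilon))$ iterations, so the running time is nearly linear in $H$ for every fixed $K$.

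### 4.1 Proof Outline

We derive both theorems from Proposition 1 and two lemmas, which are proved in Appendices B and C.

**Bounding the Iteration Complexity:**

**Lemma 4.3.** *Suppose $F:\mathbb R^n\to\mathbb R^n$ satisfies (5), its fixed point has sup norm at most $R$, and $0<\nu\le R$. A point within $\nu$ of the fixed point can be found with $\big(n\log(4RH/\nu)\big)^{O(\log2n)}$ evaluations of $F$, each to accuracy $(1-\gamma)\nu/16$. The same bound holds for the other arithmetic operations, and all numbers have polynomial bit length.*

Apply the lemma with $n=SM$ and $R=\lceil H\rceil$. The bound on $M$ follows from the choice of $h$.

**Bounding the Violation:** For the stored decision at $(s,z)$ and every $k$ with $z_k<\infty$,

$$
B_k^{y,\kappa}W(s)-z_k\le FW(s,z)+\nu\le W(s,z)+3\nu .
$$

Since $3\nu+\gamma\epsilon/4=\epsilon/4$, it follows that $B_k^{y,\kappa}\overline W(s)\le\beta_k^{\overline W}(s,z)$.

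Let $D=\max_{s,z}(V_k^{\hat\pi,0}-\beta_k^{\overline W})(s,z)$. If $D>0$, a maximizer has $z_k<\infty$, because values are at most $1$. Equation (2) then gives $D\le\gamma D$, a contradiction. Hence

$$
V_k^{\hat\pi,0}\le\beta_k^{\overline W}\qquad\text{for every }k. \tag{6}
$$

Every feasible law in Step 4 therefore has violation at most $\epsilon$.

**Bounding the Sub-optimality Gap:** The parameters satisfy $\theta\ln d+\delta/3+h\le\epsilon/6$ and $\overline W\le W^*+\epsilon/3$. Apply Proposition 1 to each initial memory of $\pi$. This gives a law $\rho_\pi$ on $Z$ with

$$
\mathbb E_{\rho_\pi}\beta_k^{\overline W}(s_0,z)\le J_k^{\pi,\delta}+\epsilon/2\qquad\text{for all }k. \tag{7}
$$

For $\pi$ as in Theorem 4.2, this law is feasible in Step 4. Optimality of $\rho$ and (6) complete the proof of that theorem.

**Removing the Perturbation:** We use a classical stability property of finite Markov chains [18], which Solan [19] applied to stochastic games.

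**Lemma 4.4.** *If $\pi$ has at most $N$ memory states and $\delta\le1/(10SN)$, then $J_k^{\pi,\delta}\le J_k^\pi+3SN\delta$.*

With $\delta=\epsilon/(10SN)$, the loss is less than $\epsilon/2$, so Theorem 4.2 gives (3). Finally, $\log(2SM)=O(d\log(LN/\epsilon))$ and $\log H=O(L)$ give the time bound. This proves Theorem 4.1. ∎

## 5 A Lower Bound on Memory

The bound in Theorem 4.2 grows as $\delta$ decreases. This cannot be avoided.

**Theorem 5.1.** *For every $\delta\in(0,10^{-3}]$, there is an RCMDP with four states, two actions, one constraint, a common $(s,a)$-rectangular uncertainty set and $H=\delta^{-2}$, such that:*

1. *some policy has $J_0^{\pi,\delta}\le0.54$ and $J_1^{\pi,\delta}\le0.54$;*
2. *every policy with $J_0^\pi\le0.65$ and $J_1^\pi\le0.65$ has at least $1/(2000\delta)=\sqrt H/2000$ memory states.*

Take $b_1=0.54$ and $\epsilon=0.1$. Theorems 4.2 and 5.1 show that the memory needed for one constraint is $\Theta(1/\delta)$. Since $J_k^\pi\le J_k^{\pi,\delta}$, competing with all policies at $\delta=0$ requires $\Omega(\sqrt H)$ memory states.

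In the construction, the adversary's choice is visible only through a slightly biased coin. The obstruction is the one found by Hellman and Cover for hypothesis testing with finite memory [20]. The proof is in Appendix D.

## 6 Discussions and Limitation

**Zero violation:** Suppose some policy $\pi_0$ with at most $N$ memory states meets every constraint with a known margin $\xi\in(0,1]$. Run the algorithm of Theorem 4.1 with accuracy $\epsilon\xi/2$, and use the thresholds $b_k$ in Step 4.

By (7) and Lemma 4.4, the law $(1-\epsilon/2)\rho_{\pi^*}+(\epsilon/2)\rho_{\pi_0}$ is feasible and has objective at most $J_0^{\pi^*}+\epsilon$. The output is therefore exactly feasible and $\epsilon$-optimal. Unlike in [1], the optimal policy itself need not be strictly feasible.

**Limitations:** The accuracy refers to normalized costs, and corresponds to $\epsilon H$ for unnormalized sums. The output uses memory even when the benchmark is stationary. The bounds grow exponentially with $K$. The constants in Lemma 4.3 are large, and we report no experiments.

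Polynomial time would resolve a long-standing open problem. The case $K=0$ contains simple stochastic games, for which coarse approximation is as hard as exact solution [21].

### 6.1 Extending to Non-Rectangular Uncertainty

Suppose the uncertainty set is a union of $G$ rectangular sets, and the adversary commits to one of them at the start. A list of $G$ simulators is an example. Subgradient descent can fail already for $G=2$ [3].

Our proofs allow a different uncertainty set for every cost. We can therefore use one coordinate for each pair of a cost and a component, so that $d=G(K+1)$. In Step 4, we minimize the largest of the $G$ expected objective budgets, which is still a linear program. Inequalities (6) and (7) are unchanged. Both theorems hold with $K+1$ replaced by $G(K+1)$.

## 7 Conclusions and Future Works

For a fixed number of constraints, RCMDPs can be solved against stationary and finite-memory benchmarks in quasi-polynomial time at every discount factor. The reason is that budgets can be rounded to a fixed grid without accumulating error.

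It remains open whether the same running time is possible against all history-dependent policies at $\delta=0$. By Theorem 5.1, such an algorithm would need to represent its memory implicitly. The optimal memory for $K\ge2$ is also open.

## A Proof of Proposition 1

Fix $\pi$. Write $\alpha_k(s,m)=V_k^{\pi,\delta}(s,m)$ and $q=\delta/3$.

**Step 1: Robustness pays for movement.** Fix $k$, $(s,m)$ and $P\in\mathbb P_{k,s}$, and take expectations under $\mu_P$. Put

$$
\alpha_k=\alpha_k(s,m),\qquad \Delta_k=\alpha_k(s',m')-\alpha_k,\qquad X=(1-\gamma)c_k(s,a)+\gamma\alpha_k(s',m').
$$

Let $\chi=\operatorname{sign}(X-\mathbb EX)$. The law $\mu_P\cdot\big(1+\frac\delta2(\chi-\mathbb E\chi)\big)$ is admissible in (2). Therefore

$$
D:=\alpha_k-\mathbb EX\ge\tfrac\delta2\,\mathbb E|X-\mathbb EX|\ge0 .
$$

It follows that $\mathbb E|X-\alpha_k|\le(2/\delta+1)D\le D/q$. Also,

$$
\gamma\Delta_k=X-\alpha_k+(1-\gamma)(\alpha_k-c_k(s,a)),
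$$

so $\gamma\mathbb E|\Delta_k|\le D/q+(1-\gamma)$. We conclude that

$$
\mathbb E\big[X+\gamma q|\Delta_k|\big]\le\alpha_k+(1-\gamma)q. \tag{8}
$$

**Step 2: Exponentially unbiased rounding.** For an integer $j$ and $x\in[jh,(j+1)h]$, let $\mathcal R(x)$ equal $(j+1)h$ with probability

$$
\frac{1-e^{-(x-jh)/\theta}}{1-e^{-h/\theta}},
$$

and $jh$ otherwise. Direct calculation gives

$$
\mathbb E\,e^{-\mathcal R(x)/\theta}=e^{-x/\theta}. \tag{9}
$$

The function $x\mapsto\mathbb E\mathcal R(x)$ is continuous and fixes the grid points. By the mean value theorem, $1-e^{-h/\theta}=(h/\theta)e^{-t/\theta}$ for some $t\in[0,h]$. Hence its derivative between grid points lies in $[e^{-h/\theta},e^{h/\theta}]$. Since $e^{h/\theta}-1\le2h/\theta\le q$,

$$
\mathbb E\,\mathcal R(g+\Delta)\le g+\Delta+q|\Delta|\qquad(g\in h\mathbb Z,\ \Delta\in\mathbb R). \tag{10}
$$

**Step 3: Returning to $Z$.** With the convention $e^{-\infty}=0$, define

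$$
\phi(x)=\theta\ln\sum_ke^{x_k/\theta},\qquad U(s,z)=\inf_m\phi\big(\alpha(s,m)-z\big).
$$

The function $\phi$ is monotone and satisfies $\phi(x+t\mathbf 1)=\phi(x)+t$. Also $\max_kx_k\le\phi(x)\le\max_kx_k+\theta\ln d$. In particular, $U$ is finite.

Let $v\in(h\mathbb Z\cup\{\infty\})^d$ have finite minimum $t$. Define $[v]\in Z$ by $[v]_k=v_k-t$ if $v_k-t<1$, and $[v]_k=\infty$ otherwise. We claim that, for every $(s,m)$,

$$
\beta_k^U(s,[v])\le v_k+\phi\big(\alpha(s,m)-v\big)\qquad\text{whenever }v_k<\infty. \tag{11}
$$

Since $[v]\ge v-t\mathbf 1$, we have $U(s,[v])\le\phi(\alpha(s,m)-v)+t$. This proves (11) when $[v]_k$ is finite. Otherwise $v_k\ge t+1$ and $\phi(\alpha(s,m)-v)\ge-t$, so the right side is at least $1$.

**Step 4: A supersolution.** Fix $s,z,m$ and let $\Phi=\phi(\alpha(s,m)-z)$. Consider the following decision.

- Use the action law of $\pi$ at $(s,m)$.
- After observing $(a,s')$, draw $m'$ as $\pi$ would.
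- Set $v_k=\mathcal R(z_k+\Delta_k)$ for finite $z_k$, and $v_k=\infty$ otherwise. Move to $z'=[v]$.

This decision does not depend on the adversary or on the cost being evaluated. By Jensen's inequality and (9),

$$
\mathbb E\big[\phi(\alpha(s',m')-v)\mid a,s',m'\big]\le\Phi .
$$

For every $k$ with $z_k<\infty$, inequalities (10) and (11) now give

$$
\mathbb E\big[\beta_k^U(s',z')\mid a,s',m'\big]\le z_k+\Delta_k+q|\Delta_k|+\Phi .
$$

Average under any $P\in\mathbb P_{k,s}$ and apply (8):

$$
\begin{aligned}
\mathbb E\big[(1-\gamma)c_k+\gamma\beta_k^U(s',z')\big]-z_k
&\le\mathbb E\big[X+\gamma q|\Delta_k|\big]-\gamma\alpha_k-(1-\gamma)z_k+\gamma\Phi\\
&\le(1-\gamma)(\alpha_k-z_k)+\gamma\Phi+(1-\gamma)q\\
&\le\Phi+(1-\gamma)q .
\end{aligned}
$$

Maximize over $P$ and $k$, and then take the infimum over $m$. We obtain $FU\le U+(1-\gamma)q$. By (5), $F(U+q)\le U+q$. Iterating $F$ gives $W^*\le U+q$.

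Finally, take $v_k=h\lfloor\alpha_k(s,m)/h\rfloor$ and $z=[v]$. By (11),

$$
\beta_k^{W^*}(s,z)\le\beta_k^U(s,z)+q\le\alpha_k(s,m)+h+\theta\ln d+q .\qquad\blacksquare
$$

## B Proof of Lemma 4.3

Put $\tau=(1-\gamma)\nu/8$. The following procedure takes a center $o\in\mathbb R^n$, a radius $r>0$ and positive weight vectors $w^+,w^-$. It returns a set of coordinates.

> **Algorithm 2:** $\mathrm{Label}(o,r,w^+,w^-)$
>
> 1. If $w_i^+w_i^->1$ for all $i$, return $\{i:w_i^+\le1\}$.
> 2. If $r\le\tau$, compute $\widetilde F$ within $\tau/2$ of $F(o)$, and return $\{i:\widetilde F_i>o_i\}$.
> 3. Set $p=o$. Repeat until no coordinate moves: compute $I=\mathrm{Label}(p,r/32,\frac43w^+,w^-)$, and add $r/128$ to every $p_i<o_i+r$ with $i\in I$.
> 4. Repeat until no coordinate moves: compute $I=\mathrm{Label}(p,r/32,w^+,\frac43w^-)$, and subtract $r/128$ from every $p_i>o_i-r$ with $i\notin I$.
> 5. Compute $I_0=\mathrm{Label}(p,r/4,w^+,w^-)$.
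> 6. Set $(\bar w_i^+,\bar w_i^-)=(\frac23w_i^+,2w_i^-)$ on $I_0$, and $(2w_i^+,\frac23w_i^-)$ elsewhere. Compute $I_1=\mathrm{Label}(o,r,\bar w^+,\bar w^-)$.
> 7. Return $\{i:p_i>o_i+r/4\}\cup\{i\in I_1:p_i\ge o_i-r/4\}$.

**Number of calls.** We start with $w^\pm=\mathbf 1/n$ and $r\le R$. The product $w_i^+w_i^-$ is always the same for all $i$. Every recursive call outside Step 5 multiplies it by $4/3$. This can happen only $O(\log2n)$ times along a branch.

A chain of Step 5 calls has length at most $\ell=1+\lceil\log_4(R/\tau)\rceil$. Each of its members makes at most $(128n+1)+(256n+1)+1\le387n$ other calls. The total number of calls is therefore $(388n\ell)^{O(\log2n)}$. The weights and coordinates have polynomial bit length.

**Witnesses.** A *lower witness* for a call is a vector $x$ with $\|x-o\|_\infty\le r$ whose support $\{i:x_i>o_i-r\}$ has $w^+$-weight at most $1$, and on whose support $F_i(x)\ge x_i+\tau$. It *marks* the coordinates with $x_i\ge o_i+3r/4$.

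An *upper witness* is defined symmetrically. Its support $\{i:x_i<o_i+r\}$ has $w^-$-weight at most $1$, it satisfies $F_i(x)\le x_i-\tau$ there, and it marks the coordinates with $x_i\le o_i-3r/4$.

**Claim.** *The returned set contains every coordinate marked by a lower witness, and none marked by an upper witness.*

We use induction on the recursion. Marked coordinates belong to the support, so Step 1 is correct. In Step 2, a coordinate marked by a lower witness satisfies

$$
F_i(o)\ge F_i(x)-r\ge o_i+\tau-r/4\ge o_i+3\tau/4 .
$$

The upper case is symmetric, so Step 2 is correct. Now consider a call that reaches Step 3.

*Restriction.* Throughout the call, $\|p-o\|_\infty\le r$. For a lower witness, define the gaps $g_i=x_i-p_i$. For an upper witness, define $g_i=p_i-x_i$. Let $g=\max_ig_i$.

Suppose $x$ is a lower witness and $g\ge2r'>0$. Put

$$
x'=\max\{x-(g-r')\mathbf 1,\ p-r'\mathbf 1\}.
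$$

This vector lies in the box with center $p$ and radius $r'$. Its support there is $\{i:g_i>g-2r'\}$. This set is contained in the support of $x$, since $g_i\le0$ outside that support. By (5), $F_i(x')\ge x_i'+\tau$ on the new support.

Thus $x'$ is a witness for the smaller box whenever its support meets the weight bound. It marks $\{i:g_i\ge g-r'/4\}$. The same statements hold for upper witnesses.

*The two passes.* Call a witness *heavy* if the layer $\{i:g_i>g-r/16\}$ has weight greater than $3/4$. Step 3 can only decrease the gaps of lower witnesses. Step 4 can only decrease those of upper witnesses. Restriction with $r'=r/32$ gives two facts.

(a) At the end of the pass that decreases its gaps, a witness with $g\ge r/16$ is heavy. Otherwise its restriction is a witness for the last call of the pass, even with the weights multiplied by $4/3$. A coordinate attaining $g$ is then selected to move. It is not blocked by the boundary, because $g_i>0$. This contradicts termination.

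(b) In the other pass, $g$ does not change once $g\ge r/16$. Indeed, the restriction is a witness, so coordinates with $g_i\ge g-r/128$ do not move. The other gaps increase by at most $r/128$. If $g$ starts this pass below $r/16$, it therefore stays below $9r/128$.

Initially $g\le r$, and by (b) this remains true. Every witness with final gap $g\ge r/2$ is heavy. For upper witnesses, this is (a). For lower witnesses, (b) shows that $g$ was already at its final value after Step 3. The witness was heavy then, and Step 4 can only enlarge its layer.

*Reweighting.* Let $x$ be a lower witness with final gap $g\ge r/2$. Its restriction with $r'=r/4$ marks its whole heavy layer. That layer therefore lies in $I_0$.

Let $t>3/4$ be the $w^+$-weight of the part of its support in $I_0$. The support has new weight at most $\frac23t+2(1-t)\le1$. So $x$ is a witness for Step 6. By symmetry, the same holds for upper witnesses with $g\ge r/2$.

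*The output.* Let a lower witness mark $i$. Since $g\le r$, we have $p_i\ge o_i-r/4$. If $g\ge r/2$, then $i\in I_1$. If $g<r/2$, then $p_i>o_i+r/4$. In both cases $i$ is returned.

If an upper witness marks $i$, then $p_i\le o_i+r/4$. Moreover, either $i\notin I_1$ or $p_i<o_i-r/4$. So $i$ is not returned. This proves the claim.

**Locating the fixed point.** Let $x^*$ be the fixed point, and suppose $\|x^*-o\|_\infty\le r$ with $r>\nu$. By (5),

$$
\max\{x^*-\tfrac\nu8\mathbf 1,\ o-r\mathbf 1\}\qquad\text{and}\qquad\min\{x^*+\tfrac\nu8\mathbf 1,\ o+r\mathbf 1\}
$$

are a lower and an upper witness for the weights $\mathbf 1/n$. Hence $I=\mathrm{Label}(o,r,\mathbf 1/n,\mathbf 1/n)$ contains every $i$ with $x_i^*\ge o_i+7r/8$. It contains no $i$ with $x_i^*\le o_i-7r/8$.

Increase $o_i$ by $r/16$ on $I$, decrease it by $r/16$ elsewhere, and replace $r$ by $15r/16$. The new box contains $x^*$. Starting from $o=0$ and $r=R$, we reach $r\le\nu$ after $O(\log(2R/\nu))$ rounds. ∎

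## C Proof of Lemma 4.4

We use the forest formula for absorption probabilities [18, Chapter 6, Lemma 3.3]. Consider a finite chain with $n$ non-absorbing states in which absorption is certain. Each absorption probability is a ratio of two homogeneous polynomials of degree $n$ in the transition probabilities. These polynomials have nonnegative coefficients that do not depend on the chain.

Consequently, if two such chains satisfy $lQ\le Q'\le uQ$ on their non-absorbing rows, with $l>0$, their absorption probabilities satisfy

$$
p'\le(u/l)^n\,p. \tag{12}
$$

At each of the at most $SN$ pairs $(s,m)$, choose $P$ and $\mu$ attaining the suprema in (2). They exist by compactness. Form the chain that draws $(a,s',m')$ from $\mu$, is absorbed with payoff $c_k(s,a)$ with probability $1-\gamma$, and otherwise moves to $(s',m')$. Its expected payoff is $V_k^{\pi,\delta}$.

The corresponding chain for $\mu_P$ has expected payoff at most $V_k^{\pi,0}$. By (12),

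$$
V_k^{\pi,\delta}\le\Big(\frac{1+\delta}{1-\delta}\Big)^{SN}V_k^{\pi,0}\le\frac{V_k^{\pi,0}}{1-2SN\delta}\le V_k^{\pi,0}+3SN\delta .\qquad\blacksquare
$$

## D Proof of Theorem 5.1

**The instance.** Put $\lambda=1-\gamma=\delta^2$ and $\eta=100\delta$. There are two transient states $\pm1$, with $s_0=+1$, and two absorbing states $t_0,t_1$. The actions are $a=\pm1$.

At transient states, $c_0=(1+a)/2$. At $t_0$ and $t_1$, the cost $c_0$ is $1$ and $0$, respectively. Everywhere, $c_1=1-c_0$.

At each transient state-action pair, the adversary chooses $\vartheta\in[-1,1]$. The transition probabilities are determined by

$$
\gamma P(t_0)=\lambda\frac{1+\vartheta}2,\qquad \gamma P(t_1)=\lambda\frac{1-\vartheta}2,\qquad \gamma P(\pm1)=(1-2\lambda)\frac{1\pm\eta\vartheta}2 .
$$

**A good policy.** Keep a counter $m$, initially $0$. Play $a=-1$ if $m>0$, and $a=1$ otherwise. After moving to a transient state $s'$, set $m'=m+\eta a+s'$.

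Define

$$
\psi(m)=\sqrt{m^2+1/\lambda},\qquad f(m)=\frac{\lambda}{2\eta}\big(\psi(m)-m\big).
$$

Then $f\ge0$, $|f'|\le\lambda/\eta$ and $f''\le\lambda^{3/2}/(2\eta)$. The choice of action ensures $\psi'(m)(a+\vartheta)\le0$.

Let $\Psi=0.535+f(m)$ at transient states, $\Psi=1$ at $t_0$, and $\Psi=0$ at $t_1$. Every law $\mu$ admissible in (2) satisfies

$$
\gamma\big(\mu(t_0)-\mu(t_1)\big)\le\lambda(\vartheta+\delta),
$$

$$
\Big|\gamma\sum_{s'=\pm1}\mu(s')(\eta a+s')-\eta(a+\vartheta)\Big|\le2\delta+4\lambda\eta .
$$

Use $\Psi\ge0.535$ at transient states, and apply Taylor's theorem with $|m'-m|\le2$. At a transient state, this gives

$$
\frac{\lambda c_0+\gamma\mathbb E_\mu\Psi(s',m')-\Psi(s,m)}{\lambda}\le-0.035+\frac{\psi'(m)(a+\vartheta)}2+\frac\delta2+\frac{2\delta}\eta+4\lambda+\frac{\sqrt\lambda}\eta<0 .
$$

Thus $\Psi$ is a nonnegative supersolution of (2). Value iteration from zero stays below it, so $J_0^{\pi,\delta}\le0.535+f(0)=0.54$. Replacing $\psi(m)-m$ by $\psi(m)+m$ and exchanging $t_0,t_1$ gives the same bound for $c_1$.

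**Small memory fails.** Consider a policy with $M$ memory states, and interpret discounting as random stopping. At each transient step, the process stops with probability $\lambda$ and pays the current cost. With another probability $\lambda$, it enters $\{t_0,t_1\}$. Each kind of ending has total probability $1/2$.

Let $p^\pm\le1/2$ be the probability of stopping at a transient state with $a=1$, when the adversary always chooses $\vartheta=\pm1$. Then

$$
J_0^\pi\ge\tfrac12+p^+,\qquad J_1^\pi\ge1-p^- .
$$

Merge $t_0$ and $t_1$. The two resulting chains have $2M$ non-absorbing states. Their entries agree within factors $l$ and $1/l$, where $l=(1-\eta)/(1+\eta)\ge1-2\eta$. By (12),

$$
p^+\ge l^{4M}p^-\ge p^--4M\eta .
$$

Hence $J_0^\pi+J_1^\pi\ge3/2-4M\eta$. If both costs are at most $0.65$, then $M\ge1/(20\eta)=1/(2000\delta)$. ∎
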